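# Limits of Nuisance Learning and Sample Splitting for Estimating the Expected Conditional Covariance under Uniform Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-in and first-order estimators of the expected conditional covariance are built from two fitted regressions. McGrath and Mukherjee found the best mean squared error rates of three such estimators, under three sample splitting schemes, when the regressions are fitted by wavelet projection. We find the best rates over all learners, linear or not. We assume uniform covariates on $[0,1]^d$, bounded responses and Hölder regression functions, and each learner sees only the covariates and one response in its training fold.

If the two learners may differ, eight of the nine procedures can be minimax. The exception is the double split Monte Carlo plug-in estimator, whose wavelet rate no learners can improve, even with cross-fitting. If one learner is applied to both responses and both regressions have smoothness $\alpha$, eight of the nine equal-resolution wavelet rates cannot be improved. The exception is now the first-order estimator without splitting. Its best rate is minimax when $\alpha\le1$ or $\alpha\ge d/4$, and is exactly $n^{-4(\alpha+1)/(d+4)}$ when $1<\alpha<d/4$. Hence, with a common learner and $\alpha<d/4$, the first-order estimator is best without splitting if $\alpha<2$ and best with double splitting if $\alpha>2$.

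*Keywords:* nuisance learner, sample splitting, cross-fitting, doubly robust functional, lower bound.

## 1. Introduction

Many functionals in causal inference and conditional independence testing are estimated in two stages. A learning algorithm first fits two regressions, and the fits are then inserted into a short formula [3, 16]. The analyst chooses the formula, the way the sample is split, and the learner. When such a procedure converges slowly, it is useful to know whether a better learner would help.

McGrath and Mukherjee [11] examined these choices for
$$\psi(P)=\mathbb E_P[\operatorname{Cov}_P(A,Y\mid X)],$$
where $p(x)=\mathbb E[A\mid X=x]$ and $b(x)=\mathbb E[Y\mid X=x]$ have Hölder smoothness $\alpha$ and $\beta$. Their learners are wavelet projections with resolutions $k_1$ and $k_2$. Several combinations of formula and splitting scheme miss the minimax rate for every $(k_1,k_2)$, and more do so when $k_1=k_2$. They anticipated similar lower bounds for other familiar smoothers, and left open the best rate of the cross-fit Monte Carlo plug-in estimator under double splitting.

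We optimize over the learner itself, keeping their uniform design and bounded responses. The analogue of $k_1=k_2$ is that one algorithm is applied to both responses. That algorithm may tune itself on each response, for example by cross-validation, so the constraint describes a common way of using these estimators. Our contributions are as follows.

1. For two arbitrary learners and all $\alpha,\beta$, the Monte Carlo plug-in estimator with double splitting cannot beat its wavelet rate, with or without cross-fitting. The other eight procedures can attain the minimax rate.

2. For one arbitrary learner and $\alpha=\beta$, we find the best rate of all nine procedures. Eight equal the wavelet rates. The first-order estimator without splitting can be improved by a power of $n$ whenever $\alpha<d/2$. For $1<\alpha<d/4$, however, it cannot beat $n^{-4(\alpha+1)/(d+4)}$, which is slower than the minimax rate.

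3. For one arbitrary linear smoother and non-integer $\alpha,\beta$, the same lower bounds hold with $(\alpha+\beta)/2$ in place of $\alpha$. All of them are attained if $\alpha+\beta\ne2$.

Section 2 describes the model and the estimators. Section 3 states the results and compares them with earlier work, and Section 4 discusses their scope. The proofs are in Appendices A–F.

### 1.1. Notation

Constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\alpha,\beta,M,d$ and the number of folds. They never depend on the learners. Throughout, $n$ is sufficiently large.

We write $\|f\|_{(s)}$ for the usual Hölder norm on $[0,1]^d$. It controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder seminorm of exponent $s-\lceil s\rceil+1$ of the highest ones. Let $H(s,M)=\{f:\|f\|_{(s)}\le M\}$. The vectors $\mathbf X,\mathbf A,\mathbf Y$ collect all observed covariates and responses. Hilbert spaces are real and separable.

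## 2. Setup

### 2.1. Motivation and background

The functional $\psi$ is the numerator of the variance-weighted treatment effect [14]. It is also the target of the generalised covariance measure test, which uses products of in-sample residuals [16].

Let $\mathcal P_{(\alpha,\beta)}$ be the set of laws of $(X,A,Y)$ such that $X$ is uniform on $[0,1]^d$, $|A|,|Y|\le1$, $p\in H(\alpha,M)$ and $b\in H(\beta,M)$. No smoothness is assumed of $\sigma(x)=\operatorname{Cov}(A,Y\mid X=x)$. Put
$$\gamma=\frac{\alpha+\beta}2,\qquad \mathcal R_{\alpha,\beta}(\hat\psi)=\sup_{P\in\mathcal P_{(\alpha,\beta)}}\mathbb E_P\big(\hat\psi-\psi(P)\big)^2 .$$
From a sample of size proportional to $n$, the minimax risk is ([14, 15]; see also display (1) of [11])
$$\inf_{\hat\psi}\mathcal R_{\alpha,\beta}(\hat\psi)\asymp r_n^*(\gamma):=n^{-1}\vee n^{-8\gamma/(4\gamma+d)}.\tag{1}$$

### 2.2. Estimation strategies

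#### 2.2.1. Sample splitting

The data consist of a fixed number $m$ of independent folds $\mathcal D_1,\dots,\mathcal D_m$, each with $n$ i.i.d. observations. Write $\mathbb P_\ell$ for the average over $\mathcal D_\ell$. We fit $p$ on fold $\ell_1$, fit $b$ on fold $\ell_2$, and average over fold $\ell_3$. The triple $(\ell_1,\ell_2,\ell_3)$ is $(1,2,3)$ for *double* splitting, $(1,1,2)$ for *single* splitting, and $(1,1,1)$ with $m=1$ for *no* splitting.

*Cross-fitting* averages the estimator over all permutations of the folds. Every result below holds both with and without it.

#### 2.2.2. Estimators of nuisance functions

A *learner* is a bounded measurable real function $L(x_{1:n},a_{1:n};x)$ of a training set and a query point. Both $L$ and its bound may depend arbitrarily on $n,\alpha,\beta,M,d$. The learner is *linear* if it is linear in $a_{1:n}$. Given learners $L_1$ and $L_2$, set
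$$\hat p=L_1(\mathbf X_{\mathcal D_{\ell_1}},\mathbf A_{\mathcal D_{\ell_1}};\cdot),\qquad \hat b=L_2(\mathbf X_{\mathcal D_{\ell_2}},\mathbf Y_{\mathcal D_{\ell_2}};\cdot).$$
We do not require consistency. We do require that each learner sees only one response, since otherwise it could compute a minimax estimator of $\int pb$ and return it as a constant function. When $L_1=L_2$ we speak of a *common* learner.

#### 2.2.3. Estimators of $\psi(P)$

The integral plug-in, Monte Carlo plug-in and first-order estimators are
$$\hat\psi^{\rm INT}=\mathbb P_{\ell_3}[AY]-\int\hat p\hat b,\qquad \hat\psi^{\rm MC}=\mathbb P_{\ell_3}[AY-\hat p\hat b],\qquad \hat\psi^{\rm IF}=\mathbb P_{\ell_3}[(A-\hat p)(Y-\hat b)].$$
In the main text of [11], the split Monte Carlo estimators average $AY$ over an additional fold. This changes them by $O(n^{-1/2})$ in $L^2$ and does not change their cross-fit versions.

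For a given splitting scheme and $\mathrm E\in\{\mathrm{INT},\mathrm{MC},\mathrm{IF}\}$, define
$$\mathcal R^{\rm E}_{\rm two}=\inf_{L_1,L_2}\mathcal R_{\alpha,\beta}(\hat\psi^{\rm E}),\qquad \mathcal R^{\rm E}_{\rm one}=\inf_{L_1=L_2}\mathcal R_{\alpha,\alpha}(\hat\psi^{\rm E}),\qquad \mathcal R^{\rm E}_{\rm lin}=\inf_{L_1=L_2\text{ linear}}\mathcal R_{\alpha,\beta}(\hat\psi^{\rm E}).$$
Thus $\mathcal R^{\rm E}_{\rm one}$ always refers to equal smoothness.

## 3. Main results

Besides the minimax rate, three rates occur:
$$r_n^{\rm D}(\gamma)=n^{-1}\vee n^{-\frac{6\gamma}{2\gamma+d}},\qquad r_n^{\rm S}(\gamma)=n^{-1}\vee n^{-\frac{4\gamma}{2\gamma+d}},\qquad r_n^{\rm N}(\gamma)=r_n^*(\gamma)\vee n^{-\frac{4(\gamma+1)}{d+4}}.$$
Table 1 summarizes the results. Its two wavelet columns come from Theorems 1, 2 and 4 of [11], and we use them only as upper bounds.

**Table 1.** Best rates of the worst-case mean squared error.

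| Splitting | Estimator | Wavelets, any $k_1,k_2$ | Any two learners | Wavelets, $k_1=k_2$ | Any common learner ($\alpha=\beta$) |
|---|---|---|---|---|---|
| Double | INT | $r^*$ | $r^*$ | $r^*$ | $r^*$ |
| Double | MC | $r^{\rm D}$ | $r^{\rm D}$ | $r^{\rm D}$ | $r^{\rm D}$ |
| Double | IF | $r^*$ | $r^*$ | $r^{\rm D}$ | $r^{\rm D}$ |
| Single | INT, MC | $r^{\rm S}$ | $r^*$ | $r^{\rm S}$ | $r^{\rm S}$ |
| Single | IF | $r^*$ | $r^*$ | $r^{\rm S}$ | $r^{\rm S}$ |
| None | INT, MC | $r^{\rm S}$ | $r^*$ | $r^{\rm S}$ | $r^{\rm S}$ |
| None | IF | $r^{\rm S}$ | $r^*$ | $r^{\rm S}$ | $r^{\rm N}$ |

Two mechanisms produce the lower bounds. Under double splitting, fits that track fine features of $p$ and $b$ must have large pointwise variances, and $n$ evaluation points are too few to average out their product.

Under the other two schemes, a common learner makes the relevant statistic an inner product
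$$T=\big\langle G(\mathbf X,\mathbf A),\,G(\mathbf X,\mathbf Y)\big\rangle,\tag{2}$$
with the same bounded measurable Hilbert-valued map $G$ in both slots. For the first-order estimator, $G$ is the scaled residual vector and $T$ estimates $\psi$. For the plug-in estimators, $G$ is the scaled fit and $T$ estimates $\int pb$. On suitable submodels the mean of (2) is a sum of squares, so its terms cannot cancel.

### 3.1. Double sample splitting

**Theorem 1.** *Under double sample splitting, in the setting of Section 2:*

1. *For all $\alpha,\beta>0$, $\ \mathcal R^{\rm MC}_{\rm two}\asymp r_n^{\rm D}(\gamma)$ and $\mathcal R^{\rm INT}_{\rm two}\asymp\mathcal R^{\rm IF}_{\rm two}\asymp r_n^*(\gamma)$.*
2. *For all $\alpha>0$, $\ \mathcal R^{\rm MC}_{\rm one}\asymp\mathcal R^{\rm IF}_{\rm one}\asymp r_n^{\rm D}(\alpha)$ and $\mathcal R^{\rm INT}_{\rm one}\asymp r_n^*(\alpha)$.*

The proof is in Appendix B. The new assertions are the lower bounds of order $r_n^{\rm D}$. To detect agreement between $k$ small bumps in $p$ and in $b$, the Monte Carlo estimator needs fits whose pointwise variances have a product of order at least $k^2/n^2$ on average. This forces a variance of order $k^2/n^3$.

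**Remark 1.** Since the theorem allows cross-fitting, it settles the question left open in Remark 4 of [11]. For $\gamma<d/4$, the best rate of the cross-fit Monte Carlo estimator is $n^{-3(\alpha+\beta)/(\alpha+\beta+d)}$, both over wavelet projections and over all learners.

### 3.2. Single sample splitting

**Theorem 2.** *Under single sample splitting, in the setting of Section 2, each $\mathrm E\in\{\mathrm{INT},\mathrm{MC},\mathrm{IF}\}$ satisfies:*

1. *$\mathcal R^{\rm E}_{\rm two}\asymp r_n^*(\gamma)$ for all $\alpha,\beta>0$.*
2. *$\mathcal R^{\rm E}_{\rm one}\asymp r_n^{\rm S}(\alpha)$ for all $\alpha>0$.*

The proof is in Appendix C. In part 1, the two learners use their shared covariates to reproduce a second-order U-statistic. For the plug-in estimators in part 2, changing the dependence between $A$ and $Y$ leaves $\int pb$ fixed but shifts the mean of (2) by the conditional variance of the fit. That variance must therefore be small, and then the fit cannot follow fine features.

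**Remark 2.** For $\gamma<d/4$, double splitting is the best scheme for the Monte Carlo estimator with wavelet learners. It is the worst scheme once the two learners are chosen freely.

### 3.3. No sample splitting

**Theorem 3.** *Without sample splitting, in the setting of Section 2:*

1. *$\mathcal R^{\rm E}_{\rm two}\asymp r_n^*(\gamma)$ for all $\alpha,\beta>0$ and each $\mathrm E\in\{\mathrm{INT},\mathrm{MC},\mathrm{IF}\}$.*
2. *$\mathcal R^{\rm INT}_{\rm one}\asymp\mathcal R^{\rm MC}_{\rm one}\asymp r_n^{\rm S}(\alpha)$ for all $\alpha>0$.*
3. *For all $\alpha>0$,*
$$\mathcal R^{\rm IF}_{\rm one}\asymp r_n^{\rm N}(\alpha)=\begin{cases}n^{-1},&\alpha\ge d/4,\\ n^{-8\alpha/(4\alpha+d)},&\alpha<d/4,\ \alpha\le1,\\ n^{-4(\alpha+1)/(d+4)},&1<\alpha<d/4.\end{cases}$$
*A linear learner attains this rate. The lower bound holds for every estimator of $\psi$ of the form (2).*

Parts 1 and 2 are proved in Appendix C, and part 3 in Appendix D. The lower bound in part 3 has three steps:

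- Varying the correlation between $A$ and $Y$ shows that $G$ must be almost linear in the noise.
- The variance of $T$ forces this linear part to be spread over many observations.
- An observation can be used without much bias only if a smooth function cannot easily be changed at its covariate alone. Few observations have this property.

**Remark 3.** The class (2) also contains leave-one-out residual products from a common learner, their degrees-of-freedom corrections, and difference-based estimators with nonnegative weights. None of these is minimax for $1<\alpha<d/4$, although the design density is known.

The three theorems determine how the sample should be split.

**Corollary 1.** *Let $\alpha=\beta$, and compare the best rates of the first-order estimator over common learners.*

1. *If $\alpha<d/2$, single splitting is slower than both other schemes by a power of $n$.*
2. *If $\alpha<d/4$, no splitting is faster than double splitting when $\alpha<2$, equally fast when $\alpha=2$, and slower when $\alpha>2$.*
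3. *If $1<\alpha<d/4$, none of the three schemes attains the minimax rate.*

These statements follow by comparing exponents. The two thresholds come from the identities
$$\frac{4(\alpha+1)}{d+4}-\frac{6\alpha}{2\alpha+d}=\frac{2(2-\alpha)(d-4\alpha)}{(d+4)(2\alpha+d)},\qquad \frac{8\alpha}{4\alpha+d}-\frac{4(\alpha+1)}{d+4}=\frac{4(\alpha-1)(d-4\alpha)}{(4\alpha+d)(d+4)}.$$

### 3.4. Linear learners and unequal smoothness

**Theorem 4.** *In the setting of Section 2, let $\alpha,\beta>0$ be non-integers. For each of the nine procedures, $\mathcal R^{\rm E}_{\rm lin}$ is at least a constant times the rate in the last column of Table 1, evaluated at $\gamma$. The bound is attained, except possibly for the first-order estimator without splitting when $\gamma=1$.*

The proof, in Appendix E, interpolates between $\mathcal P_{(\alpha,\beta)}$ and $\mathcal P_{(\beta,\alpha)}$. The theorem covers kernel, local polynomial, series and nearest neighbour smoothers with bounded weights, provided their common tuning depends only on the covariates.

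### 3.5. Comparison with existing results

#### 3.5.1. Particular learners and structure-agnostic bounds

Newey and Robins [12] introduced double splitting for spline learners, and Fisher and Fisher [6] gave a related lower bound for such learners. McClean et al. [10] proved upper bounds for double split first-order estimators with several local smoothers. Like [11], these works obtain Hölder-class rates for specified learners.

One of our entries is essentially known. When $A=Y$, the bias of the single split first-order estimator with a common learner is its integrated squared error [9], which gives the rate $r_n^{\rm S}$.

The structure-agnostic bounds of Balakrishnan, Kennedy and Wasserman [2] fix the nuisance fits and optimize over the estimator. We fix the form of the estimator and optimize over the fits.

#### 3.5.2. Variance estimation under rough design

Differences of close pairs estimate a constant variance at the minimax rate when $\alpha\le1$ [14, 17]. For $1<\alpha<d/4$, Dobriban, Mukherjee, Robins and Wang [5] and Aronow and Lopatto [1] reached $n^{-4(\alpha+1)/(d+4)}$ by correcting such differences with a local polynomial.

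Our upper bound in Theorem 3(3) uses their contrast, in the form given in [1]. We add weights that handle an arbitrary function $\sigma(x)$, treat unequal smoothness, and write the result as a first-order estimator.

Aronow and Lopatto also proved that this exponent is minimax for a constant variance when the design density is unknown and only bounded above and below. Their lower bound is within a factor $e^{C\sqrt{\log n}}$ of the upper bound, and its proof perturbs the design density. Under uniform design, (1) rules out such a bound for general estimators. Theorem 3(3) shows that the form (2) alone produces the same exponent, with no subpolynomial loss. Our Lemma 2 is close in spirit to their estimates for cardinal polynomials.

#### 3.5.3. Tools

Lemma 1 is a change-of-expectation inequality of the kind that Derumigny and Schmidt-Hieber [4] use to prove bias–variance trade-offs. Expansion (9) is the noise stability formula on a biased cube [13]. Lemma 3 uses the idea behind the second-order variance bounds of Houdré and Kagan [8].

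## 4. Discussion

The rates in [11] depend little on the choice of wavelets. With a common learner and equal smoothness, only one of the nine can be improved. With two learners, all but one of the gaps to the minimax rate disappear. Most of those gaps are therefore the cost of treating the two responses alike.

The learners in our new upper bounds are designed for estimating $\psi$, and we do not claim that they predict well. Our lower bounds concern mean squared error and a fixed number of folds. They use laws with $A\ne Y$, so they do not in general apply to the expected conditional variance alone. Finally, we have not found the best rates for a nonlinear common learner when $\alpha\ne\beta$. Such a learner could try to infer from the data which response it has been given.

## Appendix A: Hölder spaces and test distributions

Our Hölder balls are contained in the Besov balls of [11], after a change of radius. The wavelet upper bounds in Table 1 therefore apply. Cross-fitting cannot increase the risk, by convexity, so we prove upper bounds without it. Lower bounds of order $r_n^*$, including $n^{-1}$, follow from (1). In each proof of a lower bound, $\epsilon^2$ denotes the worst-case risk of the estimator under study.

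We use the following form of the Littlewood–Paley characterization of Hölder spaces [7, Chapter 4].

**(H)** If $\|f\|_{(s)}\le1$, then $f=\sum_{j\ge0}f_j$, where the $f_j$ are smooth and $\|f_j\|_{C^t}\le C_t2^{j(t-s)}$ for every integer $t\ge0$. Conversely, if $s$ is not an integer, these bounds imply $\|\sum_jf_j\|_{(s)}\le C$.

For $|f|,|g|\le1/2$, let $P_{f,g}$ be the law under which $A,Y\in\{-1,1\}$ are conditionally independent given $X$, with means $f(X)$ and $g(X)$. Let $P_f^1$ be the law under which $A=Y\in\{-1,1\}$ has conditional mean $f(X)$. Put $P_f^\rho=\rho P_f^1+(1-\rho)P_{f,f}$. Then
$$\psi(P_{f,g})=0,\qquad \psi(P_f^\rho)=\rho\int(1-f^2).$$

Fix a nonzero smooth function $\phi$ supported in $(0,1)^d$ with $|\phi|\le1$, and let $\kappa=\int\phi^2$. For $k$ a $d$-th power, divide $[0,1]^d$ into $k$ equal cubes. Let $\phi_j$ be $\phi$ translated and dilated to the $j$-th cube. For $\theta\in\{-1,1\}^k$, set
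$$F_\theta=\sum_{j=1}^k\theta_j\phi_j,\qquad \tau_s=ak^{-s/d}.$$
Then $\int F_\theta^2=\kappa$. For a small constant $a\le1/2$, we have $\tau_sF_\theta\in H(s,M)$ for $s\in\{\alpha,\beta\}$. We write $\mathbb E_\pi$, $\operatorname{Var}_\pi$ and $\operatorname{Cov}_\pi$ for moments under uniform $\theta$. The variance of a Hilbert-valued variable is its expected squared distance from its mean.

## Appendix B: Proof of Theorem 1

All the upper bounds are wavelet bounds. It remains to bound $\mathcal R^{\rm MC}_{\rm two}$ and $\mathcal R^{\rm IF}_{\rm one}$ from below when $\gamma<d/4$. Choose $k\asymp n^{3d/(4\gamma+2d)}$. Then $k/n\to\infty$ and
$$\tau_\alpha\tau_\beta\asymp kn^{-3/2}\asymp r_n^{\rm D}(\gamma)^{1/2}.\tag{3}$$

With or without cross-fitting, the estimator is a convex combination of its versions for distinct triples $(\ell_1,\ell_2,\ell_3)$. Its weights $w_{\ell_1\ell_2\ell_3}$ satisfy $w:=w_{123}\ge m^{-3}$.

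Work under $P_{p,b}$ with $p=\tau_\alpha F_\theta$ and $b=\tau_\beta F_{\theta'}$. Let $\hat p$ and $\hat b$ be the fits from folds 1 and 2, and define
$$\bar p_\theta=\mathbb E_\theta\hat p,\qquad \tilde p=\hat p-\mathbb E_\theta[\hat p\mid\mathbf X_{\mathcal D_1}].$$
Define $\bar b_{\theta'}$ and $\tilde b$ in the same way.

Given $\mathbf X$, the $2m$ blocks $\mathbf A_{\mathcal D_\ell}$ and $\mathbf Y_{\mathcal D_\ell}$ are independent. Let $\Gamma$ be the component indexed by $\{\mathbf A_{\mathcal D_1},\mathbf Y_{\mathcal D_2}\}$ in the conditional Hoeffding decomposition of $\hat\psi$. Since $\psi=0$, orthogonality gives $\mathbb E\Gamma^2\le\epsilon^2$.

Each summand of $\hat\psi$ is a function of one $A$-block times a function of one $Y$-block. Thus $\Gamma$ is obtained by keeping the summands that involve the two chosen blocks and centring both factors. Put
$$Z=\sum_{\ell\ge3}w_{12\ell}\,\mathbb P_\ell[\tilde p\tilde b].$$
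Given folds 1 and 2, $Z$ is a sum of i.i.d. variables with nonnegative weights. The cross terms in its second moment are therefore nonnegative, and
$$\mathbb EZ^2\ge\frac{w^2}n\int\mathbb E_\theta[\tilde p(x)^2]\;\mathbb E_{\theta'}[\tilde b(x)^2]\,dx.\tag{4}$$

### B.1. Monte Carlo plug-in estimator

Here $\Gamma=-Z$. Let $u(x)=\mathbb E_\pi\mathbb E_\theta[\tilde p(x)^2]$ and $v(x)=\mathbb E_\pi\mathbb E_\theta[\tilde b(x)^2]$. Averaging (4) over independent $\theta$ and $\theta'$ gives $\int uv\le Cn\epsilon^2$.

The bias is at most $\epsilon$, so for all $\theta,\theta'$,
$$\Big|\int\bar p_\theta\bar b_{\theta'}-\tau_\alpha\tau_\beta\int F_\theta F_{\theta'}\Big|\le\epsilon.$$
Average this once with $\theta'=\theta$ and once with $\theta'$ independent of $\theta$, and subtract. Lemma 1(i), applied at each $x$, and the Cauchy–Schwarz inequality give
$$\kappa\tau_\alpha\tau_\beta-2\epsilon\le\int\operatorname{Cov}_\pi\big(\bar p_\theta(x),\bar b_\theta(x)\big)\,dx\le C\frac{n\tau_\alpha\tau_\beta}k\int\sqrt{uv}\le C\tau_\alpha\tau_\beta\frac{n^{3/2}\epsilon}k.$$
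By (3), the right side is at most $C\epsilon$. Hence $\epsilon^2\gtrsim r_n^{\rm D}(\gamma)$.

### B.2. First-order estimator with a common learner

Take $\alpha=\beta$, $\theta'=\theta$ and $\tau=\tau_\alpha$. Then $\bar b_\theta=\bar p_\theta$, so the bias is $\|\bar p_\theta-\tau F_\theta\|_2^2\le\epsilon$. By (3) we may assume $\epsilon\le\kappa\tau^2/4$. The triangle inequality gives
$$\int\operatorname{Var}_\pi\big(\bar p_\theta(x)\big)\,dx\ge(\sqrt\kappa\,\tau-\sqrt\epsilon)^2\ge\kappa\tau^2/4.$$
By Lemma 1(i), some $\theta$ satisfies $V:=\mathbb E_\theta\|\tilde p\|_2^2\ge ck/n$. Fix this $\theta$. For some $w',w''\in[0,1]$,
$$\Gamma=Z-w'\,\mathbb P_1[(A-p)\tilde b]-w''\,\mathbb P_2[\tilde p\,(Y-b)].$$

Each of the last two terms has second moment at most $V/n$. Since $\tilde p$ and $\tilde b$ have the same law, (4) and Jensen's inequality give $\mathbb EZ^2\ge w^2V^2/n$. As $V\to\infty$,
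$$\epsilon\ge n^{-1/2}\big(wV-2\sqrt V\big)\gtrsim kn^{-3/2}.$$
By (3), this is the required bound. ∎

## Appendix C: Proofs of Theorem 2 and Theorem 3(1)–(2)

### C.1. Proof of the upper bounds

Five cases with two learners are not covered by the wavelet bounds. Let $K_{V_k}$ be the wavelet projection kernel of [11]. Number the observations of fold 1 by $1,\dots,n$, and put
$$\hat b_{-i}=\frac1n\sum_{j\ne i}Y_jK_{V_k}(X_j,X_i),\qquad U=\frac1n\sum_iA_i\hat b_{-i}.$$
The standard bounds for this U-statistic, proved in Appendices F, G and J of [11], are
$$\mathbb E\Big(U-\int pb\Big)^2\lesssim k^{-4\gamma/d}+\frac1n+\frac k{n^2},\qquad \mathbb E\,\hat b_{-i}^2\lesssim1+\frac kn.$$
For $k\asymp n\vee n^{2d/(4\gamma+d)}$, the first bound is $O(r_n^*(\gamma))$.

Partition $[0,1]^d$ into $n$ numbered slabs of volume $1/n$. Let $\iota(x)=i$ if $x=X_i$, and otherwise let $\iota(x)$ be the number of the slab containing $x$. Set
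$$\hat p(x)=A_{\iota(x)},\qquad \hat b(x)=\hat b_{-\iota(x)}.$$
Each fit uses only one response, and $\int\hat p\hat b=\mathbb P_1[\hat p\hat b]=U$ almost surely. This handles INT under single and no splitting, and MC without splitting.

For MC with single splitting, $\mathbb P_2[\hat p\hat b]$ has conditional mean $U$ given fold 1. Its expected conditional variance is at most $n^{-1}\mathbb E\,\hat b_{-1}^2\lesssim1/n+k/n^2$.

For IF without splitting, keep $\hat b$ and take $\hat p=0$. The estimator is then $\mathbb P_1[AY]-U$.

### C.2. Proof of the lower bounds

Let $\alpha=\beta<d/2$, $N=mn$ and $\tau=\tau_\alpha$. Choose $k\asymp n^{d/(2\alpha+d)}$ with $N\tau^2\le k$, and write $f_\theta=\tau F_\theta$. We must show that $\epsilon\gtrsim\tau^2$. Note that $\sqrt n\,\tau^2\to\infty$.

*Plug-in estimators.* The estimator is an average of $AY$ minus a statistic $T$ of the form (2). Under cross-fitting, $G$ stacks the fits from the different permutations, scaled by the square roots of their weights. Throughout the model,
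$$\mathbb E\Big|T-\int pb\Big|\le\epsilon_1:=\epsilon+n^{-1/2}.$$

Put $g_\theta=\mathbb E_\theta[G\mid\mathbf X]$. Under $P^1_{f_\theta}$, $P_{f_\theta,f_\theta}$ and $P_{f_\theta,f_{\theta'}}$, the conditional means of $T$ given $\mathbf X$ are, respectively,
$$\|g_\theta\|^2+\mathbb E_\theta[\|G-g_\theta\|^2\mid\mathbf X],\qquad \|g_\theta\|^2,\qquad \langle g_\theta,g_{\theta'}\rangle.$$
The corresponding values of $\int pb$ are $\kappa\tau^2$, $\kappa\tau^2$ and $\int f_\theta f_{\theta'}$.

Comparing the first two laws gives $\mathbb E_\theta\|G-g_\theta\|^2\le2\epsilon_1$. Let $\mathcal E$ be the event in Lemma 1(ii). Comparing the last two laws on $\mathcal E$, with $\theta$ and $\theta'$ independent, gives
$$\kappa\tau^2\Pr(\mathcal E)-2\epsilon_1\le\mathbb E\big[1_{\mathcal E}\operatorname{Var}_\pi(g_\theta)\big]\le C\epsilon_1,$$
where the last step is Lemma 1(ii). Since $N/k$ grows as a power of $n$, Chernoff's inequality and a union bound give $\Pr(\mathcal E)\to1$. Thus $\epsilon_1\gtrsim\tau^2$, and so $\epsilon\gtrsim\tau^2$.

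*First-order estimator with single splitting.* Under $P^1_{f_\theta}$ we have $\hat b=\hat p$, and the bias is $\mathbb E_\theta\|\hat p-f_\theta\|_2^2\le\epsilon$. This bounds both $\|\mathbb E_\theta\hat p-f_\theta\|_2^2$ and $\mathbb E_\theta\|\hat p-\mathbb E_\theta[\hat p\mid\mathbf X]\|_2^2$. Lemma 1(i), with values in $L^2$, gives
$$\kappa\tau^2=\operatorname{Var}_\pi(f_\theta)\le2\epsilon+2\operatorname{Var}_\pi(\mathbb E_\theta\hat p)\le C\epsilon.\qquad∎$$

## Appendix D: Proof of Theorem 3(3)

### D.1. Proof of the upper bound

For use in Theorem 4 we prove slightly more. *If $\gamma\ne1$ or $\alpha=\beta$, some common linear learner has $\mathcal R_{\alpha,\beta}(\hat\psi^{\rm IF})\lesssim r_n^{\rm N}(\gamma)$.*

It suffices to attain this rate with a statistic $\mathbf A^\top B\mathbf Y$, where $B=B(\mathbf X)$ is bounded and positive semidefinite. Indeed, let the learner's fitted values at the design points be $(I-\sqrt n\,B^{1/2})a_{1:n}$, and let its fit be zero elsewhere. Then $\hat\psi^{\rm IF}=\mathbf A^\top B\mathbf Y$ almost surely.

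**The contrast.** We first work on the reference cube $[0,1]^d$. Let $D$ be the dimension of the space of polynomials of degree at most $\lceil\alpha\vee\beta\rceil-1$. Take small balls around a unisolvent set of $D$ interior points. For $z=(z_1,\dots,z_D)$ in the product of these balls, the Lagrange polynomials $\lambda_1(\cdot;z),\dots,\lambda_D(\cdot;z)$ exist and have uniformly bounded coefficients. Let $\nu$ be the uniform density on this product. Define
$$c_t=\lambda_t(x;z)-\lambda_t(y;z),\qquad \Delta f=f(x)-f(y)-\sum_{t=1}^Dc_tf(z_t).$$

**The weights.** Let $q$ be a large integer. For $\xi\in[0,1]^d$, cut the $i$-th coordinate axis at the points $(\xi_i+j)/q$, $j=1,\dots,q-2$. The resulting boxes have sides between $1/q$ and $2/q$. Let $C_\xi(x)$ be the box containing $x$. For a bounded function $g$, let $\bar g_\xi(x)$ be its average over that box. Set
$$K(x,y)=\int\frac{1\{y\in C_\xi(x)\}}{|C_\xi(x)|}\,d\xi,\qquad \omega_g(x,y)=\int\frac{1\{y\in C_\xi(x)\}}{|C_\xi(x)|}\big(g(x)+g(y)-\bar g_\xi(x)\big)\,d\xi.$$

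The kernel $K$ is symmetric, has marginals equal to 1, is at most $q^d$, and vanishes when $\|x-y\|_\infty>2/q$. Both marginals of $\omega_g$ equal $g$, and $|\omega_g|\le3\|g\|_\infty K$.

Let $Sg$ be the sum over $t$ of the $z_t$-marginals of $c_t^2\,\omega_g(x,y)\nu(z)$. Since $|c_t|\le C/q$ on the support of $K$, we have $\|Sg\|_\infty\le Cq^{-2}\|g\|_\infty$. For $q$ at least some constant $q_0$, a Neumann series therefore solves
$$2g+Sg=1,\qquad\text{with }\ \|g-\tfrac12\|_\infty\le Cq^{-2}.$$
Put $\omega=\omega_g$ for this $g$. Then $|\omega-K/2|\le Cq^{-2}K$, so $0\le\omega\le K$ after increasing $q_0$. By construction, every bounded function $\sigma$ satisfies
$$\int\Big(\sigma(x)+\sigma(y)+\sum_tc_t^2\sigma(z_t)\Big)\,\omega(x,y)\nu(z)\,dx\,dy\,dz=\int\sigma.\tag{5}$$

**The statistic.** Tile $[0,1]^d$ by cells of side $h=1/\lceil n^{1/d}\rceil$. Define a kernel $H$ of $D+2$ observations as follows. It is zero unless all their covariates lie in one cell. In that case, let $(x,y,z)$ be the covariates rescaled to the reference cube, and put
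$$H=h^{-d(D+1)}\,\omega(x,y)\,\nu(z)\,\Delta A\,\Delta Y,$$
where $\Delta$ acts on the corresponding responses. Let $T$ be the average of $H$ over all ordered tuples of distinct observations. Since $\omega\ge0$, we have $T=\mathbf A^\top B\mathbf Y$ with $B$ bounded and positive semidefinite.

**Bounding the variance.** We have $\mathbb E|H|\le C$. Given any $j\ge1$ of its arguments, the conditional mean of $|H|$ is at most $Cq^dh^{-d(j-1)}$. The conditional mean of $H$ therefore has second moment at most $Cq^dh^{-d(j-1)}$. Hoeffding's variance formula gives
$$\operatorname{Var}(T)\lesssim\sum_{j=1}^{D+2}n^{-j}q^dh^{-d(j-1)}\lesssim\frac{q^d}n.\tag{6}$$

**Bounding the bias.** Given the covariates, the mean of $\Delta A\,\Delta Y$ is $\Delta p\,\Delta b$ plus the bracket in (5). Hence $\mathbb ET-\psi$ is the average over cells of $\int\omega\nu\,\Delta p\,\Delta b$, with $p$ and $b$ rescaled to the reference cube.

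Let $R_p$ be the rescaled $p$ minus its interpolant at $z$, so that $\Delta p=R_p(x)-R_p(y)$. Interpolation reproduces the Taylor polynomial of $p$, so $\|R_p\|_{(\alpha)}\lesssim h^\alpha$. Likewise $\|R_b\|_{(\beta)}\lesssim h^\beta$. The contribution of a cell is thus
$$\frac12\int\mathcal J(R_p,R_b)\,\nu(z)\,dz+O(q^{-2}h^{2\gamma}),$$
where, with $Kf(x)=\int K(x,y)f(y)\,dy$,
$$\mathcal J(f,g)=\iint K(x,y)\big(f(x)-f(y)\big)\big(g(x)-g(y)\big)\,dx\,dy=2\int(f-Kf)\,g.$$
We claim that
$$|\mathcal J(f,g)|\lesssim q^{-2(\gamma\wedge1)}\|f\|_{(\alpha)}\|g\|_{(\beta)}.\tag{7}$$

This is immediate if $\alpha=\beta=1$, so let $\gamma\ne1$. If $x$ is farther than $2/q$ from the boundary, then $K(x,x+v)=\prod_iq(1-q|v_i|)_+$ is even in $v$. The remaining $x$ occupy volume $O(1/q)$. Taylor's formula therefore gives $\|f-Kf\|_1\lesssim q^{-2}\|f\|_{C^2}$ for smooth $f$.

Now take $f$ and $g$ of unit norm and decompose them by (H). By the symmetry of $\mathcal J$,
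$$|\mathcal J(f_i,g_j)|\lesssim2^{-i\alpha-j\beta}\min\big(1,\,q^{-2}4^{i\wedge j}\big).$$
The sum over $i,j$ is at most $C\sum_{l\ge0}4^{-l\gamma}\min(1,q^{-2}4^l)\lesssim q^{-2(\gamma\wedge1)}$. This proves (7).

By (6) and (7),
$$\mathcal R_{\alpha,\beta}(T)\lesssim n^{-4\gamma/d}q^{-4(\gamma\wedge1)}+q^d/n.$$
Take $q=q_0$ if $\gamma\ge d/4$, and $q^{d+4(\gamma\wedge1)}\asymp n^{1-4\gamma/d}$ otherwise. The bound becomes $Cr_n^{\rm N}(\gamma)$.

### D.2. Proof of the lower bound

Let $T$ have the form (2). In view of (1), it suffices to show that $\epsilon\gtrsim n^{-2(\alpha+1)/(d+4)}$ when $\alpha<d/4$.

**The prior.** Let $h_0$ be the largest integer power of 2 with $nh_0^d\le1$, and let $h_j=2^{-j}h_0$. A cube of *level* $j$ is a half-open dyadic cube $Q\subset[0,1)^d$ of side $h_j$. Let $Q^*$ be the concentric open cube of side $3h_j$. Let $u_Q$ be the translation and dilation that maps $Q$ onto $[0,1)^d$.

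Fix a smooth function $\chi$ that equals 1 on $[0,1]^d$ and is supported in $(-1,2)^d$. Let $\Pi$ be the space of polynomials of total degree at most $d$, with the Euclidean norm $|\cdot|$ on coefficients. Draw the $\theta_Q$ independently and uniformly from the unit ball of $\Pi$, and set
$$f=\sum_{j\ge0}a\,2^{-j}h_j^\alpha\sum_{Q\text{ of level }j}(\chi\theta_Q)\circ u_Q.\tag{8}$$

The supports at each level have bounded overlap, so level $j$ has Hölder norm at most $Ca2^{-j}$. For a small constant $a$, every realization thus lies in $H(\alpha,M)$ and satisfies $|f|\le1/2$. We write $\mathbb E_f$ for expectation over this prior, which is independent of $\mathbf X$.

**Changing $f$ at one design point.** For each $i$, let $Q_i$ be the cube of smallest level $j_i\ge0$ such that $X_i\in Q_i$ and $Q_i^*$ contains at most $d$ other design points. It exists almost surely.

Let $P_i\in\Pi$ have least norm subject to $P_i\circ u_{Q_i}$ being 1 at $X_i$ and 0 at the other design points in $Q_i^*$. A product of at most $d$ affine factors meets these constraints. Define
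$$\delta_i=a\,2^{-j_i}h_{j_i}^\alpha/|P_i|.$$
Adding $tP_i/|P_i|$ to $\theta_{Q_i}$ adds $t\delta_i$ to $f(X_i)$ and leaves $f$ unchanged at every other design point. The $\delta_i$ depend only on $\mathbf X$. Since $P_i$ takes the value 1 in $[0,1]^d$, we have $|P_i|\ge c$, and so $\delta_i\le1$ for small $a$.

**Varying the correlation.** Given $\mathbf X$, let $g$ be the multilinear extension to $\mathbb R^n$ of the restriction of $G(\mathbf X,\cdot)$ to $\{-1,1\}^n$. Put $\mu_i=f(X_i)$ and $v_i=1-\mu_i^2\in[3/4,1]$. Taylor expansion at $\mu$ gives
$$G(\mathbf X,\mathbf A)=\sum_{S\subset\{1,\dots,n\}}\partial_Sg(\mu)\prod_{i\in S}(A_i-\mu_i),$$
and the same expansion holds with $\mathbf Y$. Under $P_f^\rho$, the conditional covariance of $A_i$ and $Y_i$ is $\rho v_i$. Therefore
$$\mathbb E[T\mid\mathbf X,f]=\sum_S\rho^{|S|}\,\|\partial_Sg(\mu)\|^2\prod_{i\in S}v_i.\tag{9}$$

Average (9) over $\mathbf X$ and $f$, and call the result $\Phi(\rho)=\sum_tW_t\rho^t$. Every $W_t$ is nonnegative. The bias bound gives $|\Phi(\rho)-\rho\bar v|\le\epsilon$ on $[0,1]$, where $\bar v=\mathbb E_f\int(1-f^2)\ge3/4$. In particular,
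$$\sum_{t\ge2}(1-2^{1-t})W_t=\Phi(1)-2\Phi(\tfrac12)+\Phi(0)\le4\epsilon.$$
Using also the bias bound at $\rho=0$ and $\rho=1$, we obtain
$$W_0\le\epsilon,\qquad \sum_{t\ge2}W_t\le8\epsilon,\qquad W_1\ge\tfrac34-10\epsilon.\tag{10}$$

**Bounding the linear part.** Let $\zeta_i=v_i\|\partial_ig(\mu)\|^2$, so that $W_1=\mathbb E\sum_i\zeta_i$. At $\rho=0$, the products
$$\prod_{i\in S}(A_i-\mu_i)\prod_{i\in S'}(Y_i-\mu_i)$$
are conditionally orthogonal, and $\psi=0$. Keeping only the terms $S=S'=\{i\}$ in $\mathbb ET^2$ gives
$$\mathbb E\sum_i\zeta_i^2\le\epsilon^2.\tag{11}$$
Lemma 3 and (10) give
$$\mathbb E\sum_i\delta_i^2\zeta_i\le C(W_0+W_2)\le C\epsilon.\tag{12}$$

Let $\eta>0$, and split $\sum_i\zeta_i$ according to whether $\delta_i<ah_0^\alpha\eta$. Bound the first part by the Cauchy–Schwarz inequality, (11) and Lemma 2. Bound the second part by (12). This yields
$$\tfrac34-10\epsilon\le W_1\le C\epsilon\Big\{(n\eta^d)^{1/2}+n^{2\alpha/d}\eta^{-2}\Big\}.$$
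For $\eta=n^{-(d-4\alpha)/(d(d+4))}$, both terms in braces equal $n^{2(\alpha+1)/(d+4)}$. Hence $\epsilon\gtrsim n^{-2(\alpha+1)/(d+4)}$. ∎

## Appendix E: Proof of Theorem 4

The upper bounds follow from the wavelet bounds with $k_1=k_2$ and from Appendix D.1. For the lower bounds, it suffices by Theorems 1–3 to show that every estimator built from a common linear learner satisfies
$$\mathcal R_{\gamma,\gamma}(\hat\psi)\le C\epsilon^2,\qquad\text{where }\epsilon^2=\mathcal R_{\alpha,\beta}(\hat\psi).$$
We may assume $\alpha\ne\beta$.

Such an estimator equals $\mathbf A^\top B\mathbf Y$ for a bounded matrix $B=B(\mathbf X)$. Exchanging $A$ and $Y$ leaves it unchanged, up to relabelling the folds. Hence $\mathcal R_{\beta,\alpha}(\hat\psi)=\epsilon^2$ as well.

Write $\mathbf f=(f(X_i))_i$. Under $P_{f,g}$, orthogonality gives
$$\mathbb E\hat\psi^2\ge\mathbb E(\mathbf f^\top B\mathbf g)^2+\tfrac34\mathbb E|B^\top\mathbf f|^2+\tfrac34\mathbb E|B\mathbf g|^2+\tfrac9{16}\mathbb E\|B\|_F^2.$$
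By homogeneity in $f$ and $g$,
$$\|\mathbf f^\top B\mathbf g\|_{L^2}\le C\epsilon\min\big(\|f\|_{(\alpha)}\|g\|_{(\beta)},\ \|f\|_{(\beta)}\|g\|_{(\alpha)}\big),\tag{13}$$
$$\mathbb E|B\mathbf f|^2+\mathbb E|B^\top\mathbf f|^2\le C\epsilon^2\|f\|_{(\alpha\wedge\beta)}^2,\qquad \mathbb E\|B\|_F^2\le C\epsilon^2.\tag{14}$$
Every measurable $\sigma$ with $|\sigma|\le1$ is the conditional covariance of two sign-valued responses with conditional mean zero. Therefore
$$\mathbb E\Big(\sum_iB_{ii}\sigma(X_i)-\int\sigma\Big)^2\le\epsilon^2.\tag{15}$$

Now fix $P\in\mathcal P_{(\gamma,\gamma)}$, and put $\mathbf e=\mathbf A-\mathbf p$ and $\mathbf e'=\mathbf Y-\mathbf b$. Then
$$\hat\psi-\psi=\mathbf p^\top B\mathbf b+\mathbf p^\top B\mathbf e'+\mathbf e^\top B\mathbf b+\Big(\mathbf e^\top B\mathbf e'-\int\sigma\Big).$$
Given $\mathbf X$, the variable $\mathbf e^\top B\mathbf e'$ has mean $\sum_iB_{ii}\sigma(X_i)$ and variance at most $C\|B\|_F^2$. By (14) and (15), the last three terms have $L^2$ norm at most $C\epsilon$.

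For the first term, decompose $p$ and $b$ by (H) with $s=\gamma$. For complex $z$, put
$$p_z=\sum_{j\le J}2^{-jz}p_j,\qquad b_z=\sum_{j\le J}2^{jz}b_j.$$
The $L^2$-valued function $z\mapsto\mathbf p_z^\top B\mathbf b_z$ is entire and bounded on vertical strips.

On the line $\operatorname{Re}z=(\alpha-\beta)/2$, the converse in (H) bounds the real and imaginary parts of $p_z$ in $\|\cdot\|_{(\alpha)}$ and those of $b_z$ in $\|\cdot\|_{(\beta)}$, uniformly in $J$. On the line $\operatorname{Re}z=(\beta-\alpha)/2$, the same holds with $\alpha$ and $\beta$ exchanged. By (13), the function has norm at most $C\epsilon$ on both lines.

The three-lines theorem gives the same bound at $z=0$. Letting $J\to\infty$ yields $\|\mathbf p^\top B\mathbf b\|_{L^2}\le C\epsilon$. ∎

## Appendix F: Technical lemmas

**Lemma 1.** *Let $(X_i,A_i)$, $i\le N$, be i.i.d., with $X_i$ uniform, $A_i\in\{-1,1\}$ and $\mathbb E_\theta[A_i\mid X_i]=\tau F_\theta(X_i)$. Suppose $0<\tau\le1/2$ and $N\tau^2\le k$. Let $G$ be a bounded Hilbert-valued statistic, and put $\tilde G=G-\mathbb E_\theta[G\mid\mathbf X]$.*

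*(i) We have*
$$\operatorname{Var}_\pi(\mathbb E_\theta G)\le C\frac{N\tau^2}k\,\mathbb E_\pi\mathbb E_\theta\|\tilde G\|^2.$$

*(ii) On the event $\mathcal E$ that each of the $k$ cubes contains at most $2N/k$ design points,*
$$\operatorname{Var}_\pi\big(\mathbb E_\theta[G\mid\mathbf X]\big)\le C\frac{N\tau^2}k\,\mathbb E_\pi\mathbb E_\theta\big[\|\tilde G\|^2\mid\mathbf X\big].$$

*Proof.* Let $\theta^j$ be $\theta$ with its $j$-th sign reversed, and put $\mu_i=\tau F_\theta(X_i)$. The likelihood ratio $\Lambda_j$ of $\theta^j$ to $\theta$ is the product of $(1-A_i\mu_i)/(1+A_i\mu_i)$ over the $N_j$ points in cube $j$. Given $\mathbf X$, each factor has mean 1 and second moment $1+4\mu_i^2/(1-\mu_i^2)\le1+6\tau^2$.

The variables $\Lambda_j-1$ are thus conditionally independent and centred, with
$$\mathbb E_\theta[(\Lambda_j-1)^2\mid\mathbf X]\le(1+6\tau^2)^{N_j}-1.$$
The right side is at most $CN\tau^2/k$ on $\mathcal E$. Its expectation, $(1+6\tau^2/k)^N-1$, obeys the same bound.

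Since $\mathbb E_{\theta^j}G-\mathbb E_\theta G=\mathbb E_\theta[\tilde G(\Lambda_j-1)]$, Bessel's inequality in each coordinate of $G$ gives
$$\sum_j\|\mathbb E_{\theta^j}G-\mathbb E_\theta G\|^2\le C\frac{N\tau^2}k\,\mathbb E_\theta\|\tilde G\|^2.$$
The Efron–Stein inequality for $\theta$ now gives (i). The same argument conditional on $\mathbf X$ gives (ii). ∎

**Lemma 2.** *In the setting of Appendix D.2, $\Pr(\delta_i<ah_0^\alpha\eta)\le C\eta^d$ for every $i$ and every $\eta>0$.*

*Proof.* Condition on $X_i$. The enlargements $Q^*$ of the cubes containing $X_i$ are then fixed and nested. If $j_i=j\ge1$, the enlarged cube of level $j-1$ contains at least $d+1$ other points. Hence
$$\Pr(j_i=j\mid X_i)\le(n3^dh_{j-1}^d)^{d+1}\le C2^{-jd(d+1)}.\tag{16}$$
The final bound is trivial for $j=0$. We will show that
$$\Pr(|P_i|>t\mid X_i,\ j_i=j)\le Ct^{-d}\qquad\text{for all }t>0.\tag{17}$$
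On $\{j_i=j\}$, the event in the lemma is $|P_i|>2^{-j(\alpha+1)}/\eta$. So (16) and (17) bound its probability by $C\eta^d\sum_j2^{-jd(d-\alpha)}\le C\eta^d$.

To prove (17), condition also on which other points lie in $Q_i^*$. Let their number be $r\le d$. If $r=0$, then $|P_i|\le1$ and (17) holds.

Let $r\ge1$. The conditioning involves only membership in the nested cubes up to level $j$, so the $r$ points are i.i.d. uniform on $Q_i^*\cap[0,1]^d$. Their rescaled displacements $U_1,\dots,U_r$ from $X_i$ have density at most 1 and lie in the ball of radius $2\sqrt d$. At the cost of a constant factor in probability, we may take them uniform on that ball. Moving the origin to $u_{Q_i}(X_i)$ changes norms on $\Pi$ by a bounded factor.

Write $U_l=s_lo_l$, where the radii $s_l$ and the unit vectors $o_l$ are all independent. Let $\varsigma$ be the least singular value of the $d\times r$ matrix $(o_1,\dots,o_r)$. At the cost of a factor $r$, restrict to the event that $s_1$ is the smallest radius. Two polynomials equal 1 at the origin and vanish at every $U_l$:

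- The product $\prod_l(1-\langle o_l,u\rangle/s_l)$ has norm at most $C/(s_1\cdots s_r)$.
- The affine function $1-\langle y,u\rangle$, where $y$ is the least-norm solution of $\langle y,o_l\rangle=1/s_l$ for all $l$, has norm at most $C/(s_1\varsigma)$.

The geometric mean of these bounds, with weights $1-1/(2d)$ and $1/(2d)$, gives
$$|P_i|\le C\,\Xi/s_1,\qquad\text{where }\ \Xi^d=\varsigma^{-1/2}\prod_{l=2}^rs_l^{-(d-1/2)}.$$

We check that $\mathbb E\,\Xi^d\le C$. Each $s_l$ has density proportional to $s^{d-1}$, so $\mathbb Es_l^{-(d-1/2)}<\infty$. Let $d_l$ be the distance from $o_l$ to the span of the other directions. The trace of the inverse Gram matrix is $\sum_ld_l^{-2}$, so $\varsigma^{-1/2}\le\sum_ld_l^{-1/2}$. Since $r-1<d$, there is a unit vector $e$ orthogonal to the other directions and depending only on them. Then $d_l\ge|\langle o_l,e\rangle|$, and $\mathbb E|\langle o_l,e\rangle|^{-1/2}\le C$.

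Finally, $\Xi$ is independent of $s_1$. Hence $\Pr(s_1<C\Xi/t)\le Ct^{-d}\,\mathbb E\,\Xi^d\le Ct^{-d}$, which proves (17). ∎

**Lemma 3.** *In the setting of Appendix D.2, fix distinct design points in $[0,1)^d$. Every multilinear Hilbert-valued polynomial $g$ on $\mathbb R^n$ satisfies*
$$\sum_i\delta_i^2\,\mathbb E_f\|\partial_ig(\mu)\|^2\le C\Big(\mathbb E_f\|g(\mu)\|^2+\sum_{i<l}\mathbb E_f\|\partial_i\partial_lg(\mu)\|^2\Big).$$

*Proof.* A given cube equals $Q_i$ for at most $d+1$ indices $i$. The indices can therefore be divided into $d+1$ classes, within each of which the $Q_i$ are distinct. It suffices to bound the sum over one class $I$.

For $i\in I$, write $\theta_{Q_i}=t_iP_i/|P_i|+\theta_i^\perp$, with $\theta_i^\perp$ orthogonal to $P_i$. Let $\mathbb E'$ denote expectation given the $\theta_i^\perp$, $i\in I$, and all remaining $\theta_Q$. Under $\mathbb E'$, the $t_i$ are independent and uniform on symmetric intervals. The variance of $\delta_it_i$ is
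$$s_i=\delta_i^2\big(1-|\theta_i^\perp|^2\big)/3\le1.$$

The vector $\mu$ is obtained from a vector $\mu^0$, fixed under $\mathbb E'$, by adding $\delta_it_i$ to coordinate $i$ for each $i\in I$. For $S\subset I$, put $a_S=\|\partial_Sg(\mu^0)\|^2\prod_{i\in S}s_i$. Expanding at $\mu^0$ and using orthogonality gives
$$\mathbb E'\|g(\mu)\|^2=\sum_Sa_S,\qquad \sum_{i\in I}s_i\,\mathbb E'\|\partial_ig(\mu)\|^2=\sum_S|S|\,a_S,$$
$$\sum_{i<l\text{ in }I}s_is_l\,\mathbb E'\|\partial_i\partial_lg(\mu)\|^2=\sum_S\binom{|S|}2a_S.$$
Now $|S|\le1+\binom{|S|}2$, and $\delta_i^2(1-|\theta_{Q_i}|^2)/3\le s_i\le1$. Taking expectations,
$$\frac13\sum_{i\in I}\delta_i^2\,\mathbb E_f\Big[\big(1-|\theta_{Q_i}|^2\big)\|\partial_ig(\mu)\|^2\Big]\le\mathbb E_f\|g(\mu)\|^2+\sum_{i<l}\mathbb E_f\|\partial_i\partial_lg(\mu)\|^2.$$

It remains to remove the factor $1-|\theta_{Q_i}|^2$. Fix all $\theta_Q$ with $Q\ne Q_i$. Apart from $\mu_i$, at most $d$ coordinates of $\mu$ depend on $\theta_{Q_i}$, and they do so affinely. Thus $\partial_ig(\mu)$ is a polynomial of degree at most $d$ in $\theta_{Q_i}$.

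Consider the finite-dimensional space of real polynomials $R$ of that degree on $\Pi$. With $\theta$ uniform on the unit ball, the quadratic forms $\mathbb E[(1-|\theta|^2)R(\theta)^2]$ and $\mathbb E[R(\theta)^2]$ are both positive definite. They are therefore comparable, with a constant depending only on $d$. Applying this to each coordinate of $\partial_ig(\mu)$ completes the proof. ∎
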